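\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\E}{{\sf E}}
\renewcommand{\P}{{\sf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On convergence of random sums of high-dimensional vectors to
variance-mean mixtures: a dimension-free Lindeberg condition and a
converse for weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small

{\bf Abstract.} We consider random sums of independent, not
necessarily identically distributed, square integrable vectors of
growing dimension. The index is independent of the summands. The
partial sums have asymptotically scalar covariance matrices, and their
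means are asymptotically proportional to their variances, with a
bounded coefficient. We introduce a Lindeberg-type condition which does
not contain the dimension: the expected operator norm of
$\sum\pm X_jX_j^\top$, with centered summands and random signs, is
small. Under this condition the random sums approach a normal
variance-mean mixture with a continuous mixing law, uniformly over all
convex sets, if and only if the accumulated variance converges to that
law. This can happen even when the non-random sums are at
asymptotically maximal distance from the corresponding normal laws. For
weighted sums $\sum\xi_jx_j$ we prove a converse: the condition, imposed
on the vectors $x_j$, is necessary as well as sufficient for the
convergence to hold for every sub-Gaussian law of the i.i.d.\ variables
$\xi_j$.

}

\section{Introduction}

Sums with a random number of terms describe the total claims of an
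insurance portfolio, the change of a price over a trading session, and
additive statistics of samples whose size is not fixed in advance. When
the index is independent of the terms, their theory rests on transfer
theorems, in which a limit law for non-random sums and a limit law for
the index combine into a mixture, see \cite{GK}. Of special importance
are the {\it normal variance-mean mixtures}, that is, the laws of
$\alpha U+\sqrt{U}G$, where $G$ is standard normal and $U>0$ is
independent of $G$. They include the generalized hyperbolic laws
\cite{BKS}. Conditions for convergence to these mixtures were found by
Korolev \cite{K13} for identically distributed summands and by Korolev
and Zeifman \cite{KZ} for non-identically distributed ones. In
\cite{KZ} a random Lindeberg condition is assumed. It serves to verify
a {\it coherency condition}, according to which the sum is nearly
normal once the index is given.

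In many applications the terms are vectors whose dimension $d$ is
large, and one needs an approximation that is uniform over convex sets.
Conditioning on the index reduces this problem to the multivariate
Berry--Esseen theorem. For $k$ centered summands with total covariance
$I$, Bentkus \cite{Bentkus} bounded the error by
$Cd^{1/4}\sum\E|X_j|^3$, and the factor $d^{1/4}$ was removed in the
recent preprints \cite{Ling, Zhilova}. A bound in terms of
$(\sum\E|X_j|^4)^{1/2}$ is given in \cite{FK}. These two moment
quantities can be small only if $d^3=o(k)$ and $d^2=o(k)$,
respectively. Much larger dimensions are admissible for special classes
of sets, such as rectangles \cite{CCK}. This leaves open what should
replace the Lindeberg condition for random sums when the dimension
grows.

We show that it can be replaced by the smallness of
$$
\Lambda=\E\Big\|\sum\nolimits_j\ep_jX_jX_j^\top\Big\|,
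$$
where $\ep_j$ are independent random signs and $\|\cdot\|$ is the
operator norm. In a fixed dimension this is equivalent to the Lindeberg
condition. For identically distributed summands it means that the
sample covariance matrix is consistent in expected operator norm, which
for isotropic vectors of length $O(\sqrt d)$ requires only
$d\log d=o(k)$. Theorem 4 states that under this condition the
conclusion of \cite[Theorem 4]{KZ} holds uniformly over all convex sets
in growing dimension. We assume that the covariances are asymptotically
scalar, that the means are asymptotically proportional to the variances
with a bounded coefficient, and that the mixing law has no atoms. The
last assumption cannot be dropped; in particular, the statement is
false for a non-random index.

Theorem 5 is the counterpart of Feller's converse. It concerns weighted
sums $\sum\xi_jx_j$ with non-random vectors $x_j$, which arise, for
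instance, as errors of least squares estimators. Under the same
assumptions, and given the convergence of the accumulated variance, the
random sums approach the mixture for every sub-Gaussian law of the noise
$\xi_j$ {\it if and only if} $\E\|\sum\ep_jx_jx_j^\top\|$ is
asymptotically negligible. In a fixed dimension this reduces to the
classical condition $\max_j|x_j|\to0$ \cite{Eicker, Huber}. In growing
dimension it is strictly stronger.

Several earlier ideas enter the proofs. A random index makes the limit
law insensitive to small dilations of convex sets. For maxima of sums,
the gain from allowing such a dilation was observed by Deng
\cite{Deng}. Lemma 1 uses Nazarov's method of estimating Gaussian
perimeters \cite{Nazarov}. Martingale embeddings were applied to the
high-dimensional central limit theorem by Eldan, Mikulincer and Zhai
\cite{EMZ}, and the completion of a martingale to a normal vector is a
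known device, see \cite{EL}. A martingale decomposition with
concentrated covariance also underlies the coupling in the preprint
\cite{Harge}. Our embedding is Walsh's Brownian motion \cite{BPY}. The
converse uses Fernique's coupling functional \cite{Fernique} and
projections in the convex order (cf.\ \cite{GJ}). Its multi-scale
decomposition is in the spirit of van Handel's interpolation approach
to chaining \cite{vH}.

Section 2 fixes the notation and contains two lemmas on convex sets. In
Section 3 we prove a transfer theorem and its inversion for arbitrary
randomly indexed vectors, under a new coherency condition. In Section 4
this condition is verified for sums by means of one Gaussian coupling
which is accurate in all norms at once. Section 5 contains the converse
for non-random weighted sums. The main results, Theorems 4 and 5, are
obtained in Section 6, where their scope is also discussed.

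\section{Notation. Auxiliary results}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator
norm, $\preceq$ for the usual order on symmetric matrices and
$\Longrightarrow$ for weak convergence. By $G$ we denote a standard
normal vector of the appropriate dimension and by $\gamma$ its law. The
variables $g,g_j$ are standard normal, $\ep_j$ are symmetric signs, and
$\delta_j\in\{0,1\}$ have a common mean $p$. Unless stated otherwise,
these auxiliary variables are independent of each other and of
everything else. The letter $C$ stands for absolute constants, and
$\nu$ for a seminorm on $\R^d$.

The following facts are standard, see \cite{LT}. An $L$-Lipschitz
function of $G$ has variance at most $L^2$, so its mean and any of its
medians differ by at most $L$. Together with Jensen's inequality this
gives
$$
\nu(y)\le2|y|\,\E\nu(G),\qquad \E\nu(G)^2\le5\big(\E\nu(G)\big)^2.\eqno(1)
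$$
A centered normal vector with covariance $\preceq I$ becomes standard
normal after an independent centered normal vector is added to it. Also,
$\E(g\,|\,{\rm sign}\,g)=\sqrt{2/\pi}\,{\rm sign}\,g$. Hence, for
non-random $y_j$ and $l=1,2$,
$$
\E\nu\Big(\sum\ep_jy_j\Big)^l\le
2^l\Big\|\sum y_jy_j^\top\Big\|^{l/2}\E\nu(G)^l,\eqno(2)
$$
and the same holds with $g_j$ in place of $\ep_j$. We use the
{\it symmetrization inequality}
$\E\nu(\sum(V_j-\E V_j))^l\le2^l\E\nu(\sum\ep_jV_j)^l$ for independent
$V_j$, and the {\it contraction principle}, by which
$\E\nu(\sum\ep_jc_jy_j)$ is nondecreasing in each $|c_j|$. Both apply to
matrices as well. In particular, for independent vectors $X_j$,
$$
\E\Big\|\sum\delta_jX_jX_j^\top\Big\|\le p\Big\|\sum\E X_jX_j^\top\Big\|
+2\E\Big\|\sum\ep_jX_jX_j^\top\Big\|.\eqno(3)
$$

Let $\mathcal K$ be the class of closed convex sets $K=-K$ with
$\gamma(K)\ge\frac12$, and let $\nu_K$ be the seminorm with unit ball
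$K$. Since $\P(|g|\le\frac23)<\frac12$, each $K\in\mathcal K$ contains
the ball of radius $\frac23$. Therefore
$$
\nu_K(y)\le{\textstyle\frac32}|y|,\qquad \E\nu_K(G)\le3.\eqno(4)
$$

For a random vector $X$ let $\kappa(X)$ be the infimum of those
$\kappa$ for which $X$ and $G$ can be defined on one probability space
in such a way that
$$
\E\nu(X-G)\le\kappa\,\E\nu(G)\quad\text{for all seminorms }\nu.\eqno(5)
$$
The coupling must not depend on $\nu$. By gluing couplings, for
arbitrarily dependent $X$ and $R$ we have
$$
\kappa(X+R)\le\kappa(X)+\sup_{\nu\ne0}\frac{\E\nu(R)}{\E\nu(G)}.\eqno(6)
$$

Given distinct unit vectors $e_1,\dots,e_l$ and $h\in\R^l$, define the
polyhedron
$$
A(h)=\{x:\ \la x,e_i\ra\le h_i,\ i=1,\dots,l\}.
$$
For a number $s$, the vector $h+s$ has the coordinates $h_i+s$. The
first lemma shows that a parallel displacement of all faces can be paid
for by a dilation.

\smallskip

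{\sc Lemma 1}. {\it For every $h$ and $0\le s\le\frac14$ we have
$\gamma\big(A(h+s)\big)\le\gamma\big(A((1+s)h)\big)+s$.}

\smallskip

{\sc Proof}. Let $\sigma_i(h)$ be the integral of the standard normal
density over the face $F_i=A(h)\cap\{\la x,e_i\ra=h_i\}$ with respect to
the $(d-1)$-dimensional measure. The prisms
$\{y+re_i:\,y\in F_i,\ r>0\}$ are disjoint, because $y$ is the point of
$A(h)$ nearest to $y+re_i$. Since $e^{-rh_i}\ge1-rh_i$ and
$\sqrt{\pi/2}>\frac54$, we obtain
$$
1\ge\sum\nolimits_i\sigma_i(h)\int_0^\infty e^{-rh_i-r^2/2}\,dr\ge
\sum\nolimits_i\sigma_i(h)\big({\textstyle\frac54}-h_i\big).
$$
The function $h\mapsto\gamma(A(h))$ is continuous. Wherever the
bounding hyperplanes are distinct, it is continuously differentiable
with partial derivatives $\sigma_i(h)$. Put
$h(t)=\frac54+e^{-t}\big((1+s)h-\frac54\big)$. Two hyperplanes coincide
only if $e_i=-e_j$ and $h_i(t)+h_j(t)=0$, which happens for finitely
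many $t$. For all other $t$ we have $\frac{d}{dt}\gamma(A(h(t)))\le1$,
because $h'(t)=\frac54-h(t)$. It remains to note that $h(0)=(1+s)h$ and
that at $t=\log(1+s)\le s$ we have $h(t)=h+\frac{5s}{4(1+s)}\ge h+s$.
This proves the lemma.

\smallskip

{\sc Lemma 2}. {\it For every $\eta\in(0,\frac14]$ there exists
$\kappa_0(\eta)>0$, not depending on the dimension, with the following
property. If $\kappa(X)<\kappa_0(\eta)$ and $t=1+\eta$, then for every
polyhedron $A$}
$$
\gamma(t^{-1}A)-3\eta\le\P(X\in A)\le\gamma(tA)+3\eta.\eqno(7)
$$

\smallskip

{\sc Proof}. Put $r=\Phi^{-1}(\frac34)-\Phi^{-1}(\eta)$, where $\Phi$
is the standard normal distribution function. Choose $\tau>0$ so small
that $s=t/(1+\tau t)-1\ge\tau r$, and let $\kappa_0=\tau\eta/3$. Take a
coupling satisfying (5) with $\kappa=\kappa_0$.

Suppose that $\gamma(A(f))\ge\eta$. By the Gaussian isoperimetric
inequality $\gamma(A(f+r))\ge\frac34$, so that
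$K=A(f+r)\cap(-A(f+r))\in\mathcal K$. By (4) and Markov's inequality,
$\P(X-G\notin\tau K)\le\eta$. Consequently, for every $h$,
$$
\P\big(X'\in A(h)\big)\le\P\big(X''\in A(h+\tau f+\tau r)\big)+\eta,\eqno(8)
$$
where $(X',X'')$ is either $(X,G)$ or $(G,X)$.

Let $A=A(h)$. Adding a nonnegative number to all $h_i$, we obtain
$\tilde h$ with $\gamma(A(t\tilde h))=\max\{\eta,\gamma(tA)\}$.
Inequality (8) with $f=t\tilde h$ and Lemma 1 give
$$
\P(X\in A)\le\gamma\big(A((1+\tau t)\tilde h+s)\big)+\eta\le
\gamma\big(A(t\tilde h)\big)+2\eta\le\gamma(tA)+3\eta.
$$

For the lower bound put $s'=t/(1+\tau)-1\in[\tau r,\eta]$ and
$f=(h-ts')/(1+\tau)$. Then $\gamma(A(f))\le\P(X\in A)+\eta$. This is
trivial if $\gamma(A(f))<\eta$, and otherwise it follows from (8),
since $(1+\tau)f+\tau r\le h$. Finally, $f/(1+s')+s'=h/t$, so Lemma 1
gives $\gamma(t^{-1}A)\le\gamma(A(f))+\eta$. This proves the lemma.

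\section{A transfer theorem in growing dimension and its inversion}

For $n,k\in\mathbb N$ let $S_{n,k}$ be a random vector in $\R^{d_n}$.
The dimensions $d_n$ are arbitrary, and in this section the vectors
need not be sums. Let $N_n$ be a positive integer random variable which
is independent of each $S_{n,k}$. Take numbers $b_{n,k}>0$ and vectors
$\alpha_n\in\R^{d_n}$, and put
$$
Y_{n,k}=\frac{S_{n,k}-\alpha_nb_{n,k}^2}{b_{n,k}},\qquad
\kappa_{n,k}=\kappa(Y_{n,k}),\qquad U_n=b_{n,N_n}^2.
$$
Our {\it coherency condition} is
$$
\kappa_{n,N_n}\longrightarrow0\quad\text{in probability}\quad(n\to\infty).\eqno(9)
$$
For a random variable $U>0$ independent of $G$ define
$$
\Delta_n=\sup_A\big|\P(S_{n,N_n}\in A)-\P\big(\alpha_nU+\sqrt U\,G\in A\big)\big|,
$$
where the supremum is taken over all convex Borel sets in $\R^{d_n}$. It
is enough to take it over polyhedra. Indeed, a convex Borel set can be
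approximated from inside, for both laws simultaneously, by compact
convex sets, and these are decreasing limits of polyhedra.

\smallskip

{\sc Theorem 1}. {\it Let $\sup_n|\alpha_n|<\infty$, let $U>0$ have a
continuous distribution function, and let $(9)$ hold. Then
$\Delta_n\to0$ if and only if $U_n\Longrightarrow U$.}

\smallskip

{\sc Proof}. Denote by $D(\cdot,\cdot)$ the uniform distance between
the distribution functions of two real random variables.

{\it Sufficiency}. Fix a polyhedron $A$ and put
$A_u=(A-\alpha_nu)/\sqrt u$ and $\Gamma(u)=\gamma(A_u)$. The mixture
assigns to $A$ the probability $\E\Gamma(U)$. A shift by a vector $y$
changes the Gaussian measure of a set by at most $|y|$. Hence
$$
\big|\gamma(tA_u)-\Gamma(u/t^2)\big|\le|\alpha_n|\sqrt u\,|t-t^{-1}|,\qquad t>0.\eqno(10)
$$
Lemma 1 implies $\gamma(A_u)\le\gamma(tA_u)+t-1$ for $1\le t\le\frac54$,
and therefore
$$
\Gamma(u)\le\Gamma(u/t^2)+\big(1+2|\alpha_n|\sqrt u\big)(t-1).
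$$
Fix a compact interval $J\subset(0,\infty)$. The last inequality shows
that $\Gamma(u)-Lu$ is nonincreasing on $J$ for some $L$ not depending
on $n$ or $A$. Since $0\le\Gamma\le1$, the function
$\Gamma_J(u)=\Gamma(u)\I(u\in J)$ has total variation at most some $V$
not depending on $n$ or $A$. Integration by parts gives
$|\E\Gamma_J(U')-\E\Gamma_J(U)|\le V D(U',U)$ for every $U'$.

Let $t=1+\eta$ with $\eta\le\frac14$. If $u=b_{n,k}^2$, then
$\P(S_{n,k}\in A)=\P(Y_{n,k}\in A_u)$. Apply (7) and (10) to those $k$
for which $\kappa_{n,k}<\kappa_0(\eta)$ and $u/t^2\in J$, and average
over the law of $N_n$. By (9),
$$
\P(S_{n,N_n}\in A)\le\E\Gamma(U)+V D(U_n/t^2,U)+\P(U_n/t^2\notin J)+L'\eta+o(1).
$$
In the same way, using the indexes with $t^2u\in J$,
$$
\P(S_{n,N_n}\in A)\ge\E\Gamma(U)-V D(t^2U_n,U)-\P(U\notin J)-L'\eta-o(1).
$$
Here $L'$ depends only on $J$ and $\sup|\alpha_n|$, and $o(1)$ is
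uniform in $A$. The distribution function of $U$ is continuous, so
$D(U_n,U)\to0$ as $n\to\infty$ and $D(t^{\pm2}U,U)\to0$ as $\eta\to0$.
Letting first $n\to\infty$, then $\eta\to0$, and then
$J\uparrow(0,\infty)$, we obtain $\Delta_n\to0$.

{\it Necessity}. Choose unit vectors $e_n\in\R^{d_n}$ and put
$a_n=\la\alpha_n,e_n\ra$. Taking $\nu=|\la\cdot,e_n\ra|$ in (5), we see
that $D(\la Y_{n,k},e_n\ra,g)\le C\sqrt{\kappa_{n,k}}$. So (9) and
$\Delta_n\to0$ imply
$$
D\big(a_nU_n+\sqrt{U_n}\,g,\ a_nU+\sqrt U\,g\big)\longrightarrow0.
$$
In particular, the variables $a_nU_n+\sqrt{U_n}\,g$ are tight. Since
$$
\P\big(|a_nU_n+\sqrt{U_n}\,g|\le r\big)\le\P(U_n\le R)+r/\sqrt R,
$$
the variables $U_n$ are tight too. If $U_n\Longrightarrow U'$ and
$a_n\to a$ along a subsequence, then $\E e^{-zU'}=\E e^{-zU}$ for
$z=y^2/2-iay$, $y\in\R$. Both sides are analytic for ${\rm Re}\,z>0$,
so they coincide there, and $U'\eqd U$. This proves the theorem.

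\section{Gaussian coupling for sums of independent random vectors}

{\sc Theorem 2}. {\it Let $X_1,\dots,X_k$ be independent centered square
integrable vectors in $\R^d$, let $S$ be their sum and let $\Sigma$ be
its covariance matrix. If
$$
\lambda\equiv\E\Big\|\sum\nolimits_{j=1}^k\ep_jX_jX_j^\top\Big\|+\|\Sigma-I\|<1,
$$
then $\kappa(S)\le C\lambda^{1/5}$ with an absolute constant $C$.}

\smallskip

{\sc Proof}. By (1) and (6), both $\kappa(S)$ and $\lambda$ are
continuous under $L^2$-approximation of the summands. So we may assume
that each $X_j$ takes finitely many values. Note that $\lambda>0$.

First, we embed a centered vector $X$ with finitely many values into a
continuous martingale. Let $B$ be a reflecting Brownian motion started
at zero. Label its excursions from zero with independent copies of $X$
which are independent of $B$. Let $Y_t$ be the label of the excursion in
progress at time $t$, with $Y_t=0$ if $B_t=0$. The pair $(B,Y)$ is
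Walsh's Brownian motion, which is a strong Markov process \cite{BPY}.
The continuous process $M_t=B_tY_t$ is a martingale. Indeed, the
excursions which begin after time $s$ carry fresh centered labels, so
$$
\E(M_t\,|\,\mathfrak F_s)=Y_s\,\E\big(B_t\I(B>0\text{ on }[s,t])\,\big|\,\mathfrak F_s\big)=Y_sB_s.
$$
Its matrix quadratic variation is $[M]_t=\int_0^tY_sY_s^\top ds$. This
is clear on the excursion intervals, and by the occupation times formula
the zero set of $M$ contributes nothing. Let $\tau$ be the time at which
$B$ first reaches $1$. Then $M_\tau=Y_\tau\eqd X$, $\E\tau=1$ and
$\P(\tau>t)\le Ce^{-t}$. Each of the vectors $Y_\tau$ and $Y_t$, for a
fixed $t>0$, has the law of $X$ and is independent of $B$.

Carry out this construction independently for all $X_j$, so that
$S=\sum M^j_{\tau_j}$. Put $L=\log(e/\lambda)$ and
$$
\overline M_t=\sum\nolimits_jM^j_{t\wedge\tau_j\wedge L},\qquad
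S'=\overline M_\infty,\qquad
Q=[\overline M]_\infty=\int_0^L\sum\nolimits_j\I(\tau_j>t)\,Y^j_t(Y^j_t)^\top dt.
$$

Second, we estimate $S-S'$ and $Q-I$. The vector $S-S'$ is the sum of
the independent centered terms
$\I(\tau_j>L)(Y^j_{\tau_j}-B^j_LY^j_L)$, and $B^j_L\le1$ when
$\tau_j>L$. By symmetrization, the contraction principle, (2) and (3),
with $p=\P(\tau>L)\le C\lambda$,
$$
\E\nu(S-S')\le4\,\E\nu\Big(\sum\ep_j\delta_jX_j\Big)\le C\sqrt\lambda\ \E\nu(G).\eqno(11)
$$
Symmetrization and contraction, applied for each $t$ under the integral
sign, give $\E\|Q-\E Q\|\le2L\lambda$. Since
$\E Q=\E(\tau\wedge L)\,\Sigma$, it follows that
$\E\|Q-I\|\le CL\lambda\le C\lambda^{4/5}$. Put $r=\lambda^{2/5}$ and
$\Omega_0=\{\|Q-I\|\le r\}$. Then $\P(\Omega_0^c)\le Cr$.

Third, we construct the normal vector. Let
$T=\inf\{t:\|[\overline M]_t\|>1+r\}$, let $G'$ be an independent
standard normal vector, and define $G$ by
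$$
\sqrt{1+r}\,G=\overline M_T+\big((1+r)I-[\overline M]_T\big)^{1/2}G'.
$$
The characteristic function of the right-hand side at $y$ equals
$$
e^{-(1+r)|y|^2/2}\,\E\exp\Big\{i\la y,\overline M_T\ra+{\textstyle\frac12}\la[\overline M]_Ty,y\ra\Big\}
=e^{-(1+r)|y|^2/2},
$$
because the exponential local martingale stopped at $T$ is bounded. So
$G$ is standard normal. On $\Omega_0$ we have $T=\infty$ and
$0\preceq(1+r)I-Q\preceq2rI$. Integrating first with respect to $G'$,
we get
$$
\E\,\nu(S'-G)\I(\Omega_0)\le\big(\sqrt{2r}+r\big)\E\nu(G).\eqno(12)
$$
By symmetrization, (1), (2) and (3) with $p=1$, both $\E\nu(S)^2$ and
$\E\nu(G)^2$ are at most $C(\E\nu(G))^2$. The Cauchy--Schwarz inequality
yields
$$
\E\,\nu(S-G)\I(\Omega_0^c)\le C\sqrt r\ \E\nu(G).\eqno(13)
$$
The construction of $G$ does not involve $\nu$. Adding (11), (12) and
(13) proves the theorem.

\section{Weighted sums. The converse statement}

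Call a law on the line {\it admissible} if it has mean $0$ and variance
$1$ and is sub-Gaussian, that is, $\P(|\xi|>y)\le2e^{-y^2/c^2}$ for some
$c>0$ and all $y\ge0$. Below, $\xi_1,\xi_2,\dots$ are independent
variables with a common admissible law. For non-random
$x_1,\dots,x_k\in\R^d$ put
$$
\Sigma=\sum\nolimits_{j=1}^kx_jx_j^\top,\qquad
\rho=\E\Big\|\sum\nolimits_{j=1}^k\ep_jx_jx_j^\top\Big\|.
$$

{\sc Lemma 3}. {\it For each admissible law, $\kappa(\sum\xi_jx_j)\to0$
as $\rho+\|\Sigma-I\|\to0$, uniformly in $d$, $k$ and the vectors
$x_j$.}

\smallskip

{\sc Proof}. For a large $R$ let $\xi_j'$ be the centered version of
$\xi_j\I(|\xi_j|\le R)$ and let $v_R$ be its variance. Theorem 2 applies
to $\sum\xi_j'x_j$ with $\lambda\le4R^2\rho+\|v_R\Sigma-I\|$. Further,
for $y\ge0$,
$$
\P\big(|\xi_j|\I(|\xi_j|>R)>y\big)\le2e^{-(R^2+y^2)/(2c^2)}\le p\,\P(2c|g|>y),
\qquad p=Ce^{-R^2/(2c^2)}.
$$
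Thus $|\xi_j|\I(|\xi_j|>R)$ is stochastically smaller than
$2c\delta_j|g_j|$. By symmetrization, contraction, (2) and (3),
$$
\E\nu\Big(\sum(\xi_j-\xi_j')x_j\Big)\le4c\,\E\nu\Big(\sum\delta_jg_jx_j\Big)
\le8c\sqrt{p\|\Sigma\|+2\rho}\ \E\nu(G).
$$
By (6), the upper limit of $\kappa(\sum\xi_jx_j)$ is at most
$C|1-v_R|^{1/5}+8c\sqrt p$. Letting $R\to\infty$ proves the lemma.

\smallskip

The converse needs much less than closeness to the normal law. A
one-sided comparison within a constant factor is enough, provided that
the factor is the same for all laws of the noise.

\smallskip

{\sc Theorem 3}. {\it For each $n$ let
$x_{n,1},\dots,x_{n,k_n}\in\R^{d_n}$ satisfy
$\sum_jx_{n,j}x_{n,j}^\top\preceq I$, and let $\max_j|x_{n,j}|\to0$.
Assume that there exists $M\ge1$ such that for every symmetric
admissible law and all sufficiently large $n$ $($depending on the
law$)$
$$
\P\Big(\sum\nolimits_j\xi_jx_{n,j}\in MK\Big)\ge\frac12\quad\text{for all }K\in\mathcal K.\eqno(14)
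$$
Then $\E\big\|\sum_j\ep_jx_{n,j}x_{n,j}^\top\big\|\to0$.}

\smallskip

Condition (14) concerns expressions which are linear in the numbers
$\la\theta,x_{n,j}\ra$, whereas the conclusion concerns quadratic ones.
Lemma 4 puts the linear information into a convenient form, and Lemma 5
passes to the quadratic forms. Both are proved under the assumptions of
Theorem 3. We omit the index $n$, and for an $\R^d$-valued random vector
$m$ we write $m_j=\la m,x_j\ra$.

Let $\omega$ be a random point of a finite set $\Omega$, all points of
which have positive probability. Let $\mathcal G$ be the set of all
functions $W=\E(G\,|\,\omega)$, where the joint law of $(\omega,G)$ runs
over all couplings. This is a compact convex subset of
$L^2(\Omega;\R^d)$ containing zero. For $m:\Omega\to\R^d$ put
$$
F(m)=\max_{W\in\mathcal G}\E\la m,W\ra\ge0.
$$
By the Kantorovich duality \cite[Theorem 5.10]{Villani},
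$$
F(m)=\inf_{\phi:\Omega\to\R}\big\{\E\phi(\omega)+\E f_\phi(G)\big\},\qquad
f_\phi(y)=\max_{\omega'\in\Omega}\big(\la m(\omega'),y\ra-\phi(\omega')\big).\eqno(15)
$$
A {\it test pair} consists of a function $m:\Omega\to\R^d$ with
$|m|\le3$ and a $1$-Lipschitz function $\psi:\R\to\R$. The symbol $O(1)$
denotes a constant which may depend on $M$ and on the parameter $r$
below, but not on $n$, $\Omega$, the test pair or the couplings. The
inequalities containing it are asserted for all sufficiently large $n$.

\smallskip

{\sc Lemma 4}. {\it Fix $r>0$ and put $c_r=Me^{-r^2/4}$. Let $(m,\psi)$
be a test pair. In the following statements each of the sequences
$(\zeta_j)$, $(g_j)$, $(\ep_j)$ is i.i.d., but may depend on $\omega$ in
an arbitrary way.

\noindent $(a)$ If $\zeta_j$ is symmetric and $|\zeta_j|$ is
stochastically not larger than $(|g|-r)_+$, then
$$
\E\sum\zeta_j\psi(m_j)\le c_rF(m)+O(1).
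$$
$(b)$ If $\psi\ge0$, then
$$
\E\sum(|g_j|-r)_+\psi(m_j)\le e^{-r^2/4}\,\E\sum\psi(m_j)+2c_rF(m)+O(1).
$$
$(c)$ $\ \E\sum\ep_j\psi(m_j)\le2F(m)$.}

\smallskip

{\sc Proof}. Let $\sigma(y)={\rm sign}(y)(|y|-r)_+$ and
$V=\sum\sigma(g_j)x_j$. Fix $\phi$ and write $f=f_\phi$, $c=c_r$.
Whatever the coupling,
$$
\E\sum\zeta_j\psi(m_j)\le c\,\E\phi+
\E\max_{\omega'}\Big(\sum\zeta_j\psi(m_j(\omega'))-c\phi(\omega')\Big)
\le c\,\E\phi+c\,\E f(V/c).\eqno(16)
$$
The second inequality is a form of the contraction principle. To check
it, write $\zeta_j=\ep_j|\zeta_j|$ and $\sigma(g_j)=\ep_j|\sigma(g_j)|$
with $|\zeta_j|\le|\sigma(g_j)|$, and condition on the moduli. For any
functions $a,b$ on $\Omega$ and a single sign $\ep$,
$$
\E\max_{\omega'}\big(a(\omega')+\ep b(\omega')\big)=
\frac12\max_{\omega',\omega''}\big(a(\omega')+a(\omega'')+|b(\omega')-b(\omega'')|\big).
$$
So replacing $|\zeta_j|\psi(m_j)$ by $|\sigma(g_j)|m_j$, for one $j$ at a
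time, does not decrease the expectation.

The function $f$ is convex and $3$-Lipschitz. By Chebyshev's inequality
the set $A=\{f\le\E f(G)+6\}$ has $\gamma(A)\ge\frac34$, so
$K=A\cap(-A)\in\mathcal K$. We have $\E\sigma(g)^2\le e^{-r^2/2}$.
Hence (14), applied to the standardized law of $\sigma(g)$, gives
$\P(V/c\in K)\ge\frac12$. Thus $f(V/c)$ has a median not exceeding
$\E f(G)+6$. As a function of $(g_j)$ it is $(3/c)$-Lipschitz, and
therefore
$$
c\,\E f(V/c)\le c\,\E f(G)+6c+3.
$$
Together with (15) and (16) this proves $(a)$.

For $(b)$ put $z_j=(|g_j|-r)_+$, so that $\E z_j\le e^{-r^2/4}$. Let
$(z_j')$ be a copy of $(z_j)$ independent of everything else. Then
$$
\E\sum(z_j-\E z_j)\psi(m_j)=\E\sum(z_j-z_j')\psi(m_j).
$$
The sequence $(z_j-z_j')$ has the law of $(\ep_jz_j-\ep_jz_j')$. So, on
an extension of the probability space, it is the sum of two sequences to
each of which $(a)$ applies.

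For $(c)$ use (16) with $V=\sum\ep_jx_j$ and $c=2$. In this case $V/2$
is a conditional expectation of a standard normal vector, so that
$\E f(V/2)\le\E f(G)$. This proves the lemma.

\smallskip

{\sc Lemma 5}. {\it Let $\zeta_j$ be i.i.d.\ symmetric variables with
values in $\{-1,0,1\}$, and let $\omega=(\zeta_1,\dots,\zeta_k)$. Assume
that for some constants $c,u,v>0$ and all test pairs
$$
\E\sum\zeta_j\psi(m_j)\le cF(m)+O(1),\eqno(17)
$$
and that for all test pairs with $\psi\ge0$ and all $W\in\mathcal G$
$$
\E\sum|W_j|\psi(m_j)\le u\,\E\sum\psi(m_j)+vF(m)+O(1).\eqno(18)
$$
Then for every $T\ge4u$}
$$
\limsup_{n\to\infty}\E\Big\|\sum\zeta_jx_jx_j^\top\Big\|\le4Tc+\frac{72u}{T}+18v.
$$

\smallskip

{\sc Proof}. Let $\theta=\theta(\omega)$ maximize $\sum\zeta_j\theta_j^2$
over $|\theta|\le1$. By the symmetry of the $\zeta_j$, the expectation
in question is at most $2\E\sum\zeta_j\theta_j^2$. We may assume that
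not all $x_j$ vanish. Put
$$
t_0=\frac3T\max_j|x_j|,\qquad t_s=2^{-s}t_0,\quad s=0,1,\dots
$$
Note that $t_0\to0$ as $n\to\infty$. Let $t_sW^s$ be the point of
$t_s\mathcal G$ nearest to $\theta$ in $L^2(\Omega;\R^d)$, and let
$m^s=\theta-t_sW^s$. Then $\E|m^s|^2\le1$, and $m^s\to\theta$ as
$s\to\infty$. The optimality of $W^s$ means that
$\E\la m^s,W^s\ra=F(m^s)$. Hence
$$
\E|m^{s+1}|^2-\E|m^s|^2\ge2\E\la m^s,\,t_sW^s-t_{s+1}W^{s+1}\ra\ge t_sF(m^s),
$$
and consequently
$$
\sum\nolimits_st_sF(m^s)\le1.\eqno(19)
$$

We check that $|m^s|\le3$. Take a coupling which produces $W^s$ and,
without looking at $G$, exchange a small mass $h>0$ between two points
$\omega',\omega''$. The marginal laws are preserved, and
$\E\la m^s,G\ra$ changes by
$$
-h\,\big\la m^s(\omega')-m^s(\omega''),\,W^s(\omega')-W^s(\omega'')\big\ra.
$$
By maximality this scalar product is nonnegative. Since
$\theta=m^s+t_sW^s$, we get
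$|m^s(\omega')-m^s(\omega'')|\le|\theta(\omega')-\theta(\omega'')|\le2$.
Also $\E m^s=\E\theta$, so $|m^s|\le3$.

Put $\psi_s(y)=(|y|-Tt_s)_+$. Then $\psi_0(m^0_j)=0$ by the choice of
$t_0$, and $\psi_s(m_j^s)^2\to\theta_j^2$. Therefore
$$
\theta_j^2=\sum_{s\ge0}\big(\psi_{s+1}^2-\psi_s^2\big)(m_j^{s+1})
+\sum_{s\ge0}\big(\psi_s(m_j^{s+1})^2-\psi_s(m_j^s)^2\big).
$$
Accordingly, write $\E\sum\zeta_j\theta_j^2=I_1+I_2$. The function
$\psi_{s+1}^2-\psi_s^2$ is $2Tt_{s+1}$-Lipschitz. By (17) and (19),
$$
I_1\le\sum\nolimits_s2Tt_{s+1}\big(cF(m^{s+1})+O(1)\big)\le2Tc+o(1).\eqno(20)
$$

To estimate $I_2$, let $D\ge0$ be the constant $O(1)$ in (18), and put
$$
R_s=\E\sum\nolimits_j\psi_s(m_j^s),\qquad H_s=uR_s+vF(m^s)+D.
$$
Since $\psi_s\le\psi_{s+1}$,
$$
\big|\psi_s(m_j^{s+1})^2-\psi_s(m_j^s)^2\big|\le
\big(t_s|W_j^s|+t_{s+1}|W_j^{s+1}|\big)\big(\psi_s(m_j^s)+\psi_{s+1}(m_j^{s+1})\big).
$$
So (18) gives
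$$
I_2\le\sum\nolimits_s(t_s+t_{s+1})(H_s+H_{s+1})\le\frac92\sum\nolimits_st_sH_s.\eqno(21)
$$
Considering separately the cases $|W_j^s|\le T/2$ and $|W_j^s|>T/2$, we
find that
$$
\psi_s(m_j^s)\le\big(|\theta_j|-Tt_s/2\big)_++\frac2T|W_j^s|\,\psi_s(m_j^s).
$$
Put $R_s^*=\E\sum_j(|\theta_j|-Tt_s/2)_+$. Another application of (18)
yields $R_s\le R_s^*+2H_s/T$. As $T\ge4u$, it follows that
$H_s\le2\big(uR_s^*+vF(m^s)+D\big)$. Summing a geometric progression and
using $\sum_j\theta_j^2\le1$, we have
$$
\sum\nolimits_st_sR_s^*\le\E\sum\nolimits_j|\theta_j|\sum_{s:\,t_s<2|\theta_j|/T}t_s\le\frac4T.
$$
Now (19) and (21) give $I_2\le36u/T+9v+o(1)$. Together with (20) this
proves the lemma.

\smallskip

{\sc Proof of Theorem 3}. We apply Lemma 5 twice. The first application
bounds the Gram matrix of a sparse random subset of the vectors. This
bound improves (18), and the second application then gives the result.
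Fix $r>0$ and let $p=\P(|g|>r+1)$.

{\it Step 1}. Let $W=\E(G\,|\,\omega)\in\mathcal G$. The covariance
matrix of the variables $G_j=\la G,x_j\ra$ is the Gram matrix of the
$x_j$, which is $\preceq I$. Adding a centered normal vector independent
of $(\omega,G)$, we obtain i.i.d.\ standard normal $g_j$ with
$W_j=\E(g_j\,|\,\omega)$. Then
$|W_j|\le r+\E\big((|g_j|-r)_+\,|\,\omega\big)$. By Lemma 4$(b)$,
condition (18) holds with $u=r+1$ and $v=2c_r$.

By Lemma 4$(a)$, the variables $\zeta_j=\ep_j\delta_j$ satisfy (17) with
$c=c_r$. Lemma 5 with $T=4(r+1)e^{r^2/8}$ gives
$$
\limsup_{n\to\infty}\E\Big\|\sum\ep_j\delta_jx_jx_j^\top\Big\|\le70M(r+1)e^{-r^2/8}.
$$
Put $\beta=150M(r+1)e^{-r^2/8}$. Since $p\le e^{-r^2/2}$, symmetrization
shows that for all large $n$
$$
\E\Big\|\sum\delta_jx_jx_j^\top\Big\|\le\beta,\qquad\max_j|x_j|^2\le\beta.\eqno(22)
$$

{\it Step 2}. Now let $\omega=(\ep_1,\dots,\ep_k)$, and again let
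$W=\E(G\,|\,\omega)$. Take the random set $J=\{j:\delta_j=1\}$
independent of $(\omega,G)$. Call $J$ {\it good} if
$\|\sum_{j\in J}x_jx_j^\top\|\le3\beta$. By (22) and Markov's
inequality, for each $j$,
$$
\P(j\in J,\ J\text{ is good})\ge
p\,\P\Big(\Big\|\sum\nolimits_{i\ne j}\delta_ix_ix_i^\top\Big\|\le2\beta\Big)\ge\frac p2.\eqno(23)
$$
For a good $J$ the vector $(G_j)_{j\in J}$ has covariance
$\preceq3\beta I$. Given $J$, add to it a centered normal vector
independent of $(\omega,G)$, so as to obtain $\sqrt{3\beta}\,(g_j)_{j\in J}$
with i.i.d.\ standard normal $g_j$. For $j\notin J$, and for all $j$ if
$J$ is not good, let $g_j$ be new independent standard normal variables.
The whole sequence $(g_j)$ is then i.i.d.\ standard normal. By (23) and
Jensen's inequality, for a test pair with $\psi\ge0$,
$$
\frac p2\,\E\sum\big(|G_j|-2r\sqrt{3\beta}\big)_+\psi(m_j)\le
\sqrt{3\beta}\ \E\sum(|g_j|-2r)_+\psi(m_j).
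$$
Apply Lemma 4$(b)$ with $2r$ in place of $r$, and use
$|W_j|\le\E(|G_j|\,|\,\omega)$. We obtain (18) with
$$
u=\sqrt{3\beta}\,\Big(2r+\frac{2e^{-r^2}}{p}\Big),\qquad
v=4M\sqrt{3\beta}\ \frac{e^{-r^2}}{p}.
$$
Since $\log(1/p)\sim r^2/2$, both $u$ and $v$ tend to zero as
$r\to\infty$.

By Lemma 4$(c)$, the signs satisfy (17) with $c=2$. If $r$ is so large
that $u\le\frac1{16}$, then Lemma 5 with $T=\sqrt u$ gives
$$
\limsup_{n\to\infty}\E\Big\|\sum\ep_jx_jx_j^\top\Big\|\le80\sqrt u+18v.
$$
Letting $r\to\infty$ proves the theorem.

\section{Versions of the Lindeberg and Lindeberg--Feller theorems for
random sums of vectors}

For each $n$ let $X_{n,1},X_{n,2},\dots$ be independent square
integrable vectors in $\R^{d_n}$ with means $\mu_{n,j}$. Let the index
$N_n\ge1$ be independent of them, and let
$S_{n,k}=X_{n,1}+\dots+X_{n,k}$. Denote by $a_{n,k}$ and $\Sigma_{n,k}$
the mean and the covariance matrix of $S_{n,k}$, and put
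$$
B_{n,k}^2=\frac{{\rm tr}\,\Sigma_{n,k}}{d_n},\qquad
\Lambda_{n,k}=\E\Big\|\sum\nolimits_{j=1}^k\ep_j(X_{n,j}-\mu_{n,j})(X_{n,j}-\mu_{n,j})^\top\Big\|.
$$
We suppose that $B_{n,k}>0$. The assumption on the first two moments is
that, for some vectors $\alpha_n$ with $\sup_n|\alpha_n|<\infty$,
$$
\Big\|\frac{\Sigma_{n,N_n}}{B_{n,N_n}^2}-I\Big\|+
\frac{|a_{n,N_n}-\alpha_nB_{n,N_n}^2|}{B_{n,N_n}}\longrightarrow0
\quad\text{in probability}.\eqno(24)
$$
It holds, for example, if $X_{n,j}$ has covariance $\sigma_{n,j}^2I$ and
mean $\sigma_{n,j}^2\alpha_n$, which is the vector form of the
proportionality assumption of \cite{KZ}. The class of convex sets is
invariant under invertible linear maps, so covariances proportional to
any nondegenerate matrix reduce to this case. The distance $\Delta_n$
was defined in Section 3.

\smallskip

{\sc Theorem 4}. {\it Let $U>0$ have a continuous distribution function.
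Assume $(24)$ and the random Lindeberg-type condition
$$
\frac{\Lambda_{n,N_n}}{B_{n,N_n}^2}\longrightarrow0\quad\text{in probability}.\eqno(25)
$$
Then $\Delta_n\to0$, that is, the laws of $S_{n,N_n}$ and
$\alpha_nU+\sqrt U\,G$ approach each other uniformly over all convex
sets, if and only if}
$$
B_{n,N_n}^2\Longrightarrow U\quad(n\to\infty).\eqno(26)
$$

\smallskip

{\sc Proof}. Take $b_{n,k}=B_{n,k}$ and put
$\lambda_{n,k}=\Lambda_{n,k}/B_{n,k}^2+\|\Sigma_{n,k}/B_{n,k}^2-I\|$. By
Theorem 2, (1) and (6), whenever $\lambda_{n,k}<1$,
$$
\kappa_{n,k}\le C\lambda_{n,k}^{1/5}+2|a_{n,k}-\alpha_nB_{n,k}^2|/B_{n,k}.
$$
So (9) holds, and the assertion follows from Theorem 1.

\smallskip

Now let
$$
X_{n,j}=\mu_{n,j}+\xi_jx_{n,j},\qquad
\rho_{n,k}=\E\Big\|\sum\nolimits_{j=1}^k\ep_jx_{n,j}x_{n,j}^\top\Big\|,\eqno(27)
$$
where $\mu_{n,j},x_{n,j}\in\R^{d_n}$ are non-random and the $\xi_j$ are
i.i.d.\ with an admissible law. Conditions (24) and (26) do not depend
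on this law. If the $\xi_j$ are signs, then $\Lambda_{n,k}=\rho_{n,k}$.

\smallskip

{\sc Theorem 5}. {\it Let the summands have the form $(27)$, let $(24)$
hold, and let $U>0$ have a continuous distribution function. Then
$\Delta_n\to0$ for every admissible law of the $\xi_j$ if and only if
$(26)$ holds and}
$$
\rho_{n,N_n}\longrightarrow0\quad\text{in probability}.\eqno(28)
$$

\smallskip

{\sc Proof}. {\it Sufficiency}. By (26) and (28),
$\rho_{n,N_n}/B_{n,N_n}^2\to0$ in probability. Lemma 3, (1), (6) and
(24) give (9), and Theorem 1 applies.

{\it Necessity}. First, take normal $\xi_j$. Then $Y_{n,k}$ is
distributed as $\Sigma_{n,k}^{1/2}G/B_{n,k}$ plus a non-random shift.
Since $\E\nu(HG)\le\|H\|\,\E\nu(G)$ for every matrix $H$, condition (9)
follows from (24). So Theorem 1 gives (26).

Fix $q\in(0,1)$ and let $k_n$ be the least $k$ with $\P(N_n\le k)\ge q$.
Then $\P(N_n\ge k_n)\ge1-q$. Quantiles of the index are used in a
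similar way in \cite[Theorem 3]{KZ}. The matrices $\Sigma_{n,k}$
increase with $k$, and the variables $\|\Sigma_{n,N_n}\|$ are tight by
(24) and (26). Hence $\Sigma_{n,k_n}\preceq c^2I$ for some $c\ge1$ and
all $n$.

Second, we show that $\max_{j\le k_n}|x_{n,j}|\to0$. Otherwise
$|x_{n,j_n}|^2\ge h>0$ along a subsequence, for some $j_n\le k_n$. Let
$e_n=x_{n,j_n}/|x_{n,j_n}|$ and take $\xi_j=\sqrt{1+\ep_j}\,g_j$. Then
$$
\la S_{n,N_n},e_n\ra\eqd\la a_{n,N_n},e_n\ra+\sqrt{\la\Sigma_{n,N_n}e_n,e_n\ra+R_n}\ g,
\qquad R_n=\sum_{j\le N_n}\ep_j\la x_{n,j},e_n\ra^2.
$$
Given $N_n$, the variable $R_n$ is symmetric. Moreover,
$|R_n|\le\la\Sigma_{n,N_n}e_n,e_n\ra$ and $\P(|R_n|\ge h)\ge(1-q)/2$.
Pass to a further subsequence along which $\la\alpha_n,e_n\ra\to a$ and
$(B_{n,N_n}^2,R_n)\Longrightarrow(U,R)$. Then $|R|\le U$,
$(U,R)\eqd(U,-R)$ and $\P(R\ne0)>0$. By (24) and $\Delta_n\to0$,
$$
aU+\sqrt{U+R}\ g\eqd aU+\sqrt U\,g.
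$$
Let $z=-a$ if $a\ne0$ and $z=i$ if $a=0$. In both cases $z^2$ is real
and nonzero, and $w=az+z^2/2<0$. Integrating the function $e^{zy}$ with
respect to the two laws, we get
$$
\E\,e^{wU}\cosh(z^2R/2)=\E\,e^{wU}<\infty,
$$
which contradicts $\P(R\ne0)>0$.

Third, we verify (14). By (4) there exists $M\ge1$ such that
$$
\P\big(\alpha_nU+\sqrt U\,G\notin MK\big)\le(1-q)/8
$$
for all $n$ and all $K\in\mathcal K$. This $M$ does not depend on the
law of the noise. Let that law be symmetric, and put
$V_n=\sum_{j\le k_n}\xi_jx_{n,j}$. For $k\ge k_n$ the vector
$S_{n,k}-V_n$ is independent of $V_n$. If $y\notin MK$, then for any
$y'$ at least one of the points $y'\pm y$ lies outside $MK$. Therefore
$$
\frac{1-q}2\,\P(V_n\notin MK)\le\P(S_{n,N_n}\notin MK)\le\frac{1-q}8+\Delta_n.
$$
For large $n$ this gives $\P(V_n\in MK)\ge\frac12$ for all
$K\in\mathcal K$, and the same then holds for $V_n/c$.

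Thus Theorem 3 applies to the vectors $x_{n,j}/c$, $j\le k_n$, and
yields $\rho_{n,k_n}\to0$. By the contraction principle $\rho_{n,k}$ is
nondecreasing in $k$. So $\limsup_n\P(\rho_{n,N_n}>\eta)\le1-q$ for every
$\eta>0$. Letting $q\to1$ gives (28) and proves the theorem.

\smallskip

The gamma, inverse gamma and generalized inverse Gaussian mixing laws
are continuous. Hence Theorems 4 and 5 cover the symmetric and skew
multivariate Laplace, variance gamma, Student and generalized hyperbolic
limits with bounded $|\alpha_n|$.

\smallskip

{\sc Remark 1}. In a fixed dimension (25) is equivalent to the random
Lindeberg condition. Indeed, consider centered summands normalized by
$\sum\E|X_j|^2=d$, and put $L(\eta)=\sum\E|X_j|^2\I(|X_j|>\eta)$. By
Khintchine's inequality, $\Lambda$ is comparable with
$\E(\sum|X_j|^4)^{1/2}$ up to factors depending on $d$. Also,
$$
L(\eta)\,\P\big(\max|X_j|\le\eta\big)\le\E\max|X_j|^2\le
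\E\Big(\sum|X_j|^4\Big)^{1/2}\le\eta\sqrt d+L(\eta).
$$

{\sc Remark 2}. Let $X_{n,j}=\alpha_n/n+V_{n,j}/\sqrt n$, where the
$V_{n,j}$ are i.i.d.\ in $j$, centered and have covariance $I$, and let
$N_n/n\Longrightarrow U>0$. Then
$\Lambda_{n,k}\le\lceil k/n\rceil\Lambda_{n,n}$. By the symmetrization
inequalities,
$$
\tfrac12E_n\le\Lambda_{n,n}\le2E_n+n^{-1/2},\qquad
E_n=\E\Big\|\frac1n\sum\nolimits_{j=1}^nV_{n,j}V_{n,j}^\top-I\Big\|.
$$
So (25) holds as soon as the error $E_n$ of the sample covariance matrix
tends to zero. This requires $d_n=o(n)$. If $|V_{n,j}|\le C\sqrt{d_n}$,
then by Rudelson's theorem \cite{Rudelson} it is enough that
$d_n\log d_n=o(n)$, with no other assumption on the law of the summands.

\smallskip

{\sc Remark 3}. Let $\mu_{n,j}=0$, let the vectors $\sqrt n\,x_{n,j}$ run
cyclically through the standard basis of $\R^{d_n}$, and let
$N_n=d_n\max\{1,\lfloor nU\rfloor\}$. For $k=d_nl$ the quantity
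$n\rho_{n,k}$ is the expected maximum of the moduli of $d_n$ independent
sums of $l$ signs. It has the order $\min\{l,\sqrt{l\log(2d_n)}\}$. Thus
(28) holds if and only if $\log d_n=o(n)$, although
$\max_j|x_{n,j}|\to0$ for every choice of $d_n$.

The same array shows that $U$ cannot be allowed to have atoms. Take
$d_n=n^3$ and $\xi_j=\ep_j$, so that (24), (25), (26) and (28) hold.
Given $B_{n,N_n}^2=u$, the coordinates of $S_{n,N_n}$ are i.i.d.\ with
fourth moment $3u^2-2u/n$, as against $3u^2$ for $\sqrt u\,G$. In both
cases the average of the fourth powers of the coordinates has
fluctuations of order $n^{-3/2}$. The convex sets
$$
\Big\{y:\ \frac1{d_n}\sum\nolimits_iy_i^4\le3u_0^2-\frac{u_0}n\Big\}
$$
then show that $\liminf\Delta_n\ge\P(U=u_0)$. Taking $u_0=u$, they also
show that the convex-set distance between the conditional law of
$S_{n,N_n}$ and the normal law with the same covariance tends to one.
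So, for continuous $U$, Theorems 4 and 5 cannot be obtained by averaging
a Berry--Esseen bound over the index.

\smallskip

{\sc Remark 4}. The necessity statement is proved for weighted sums, and
it uses the convergence for a whole family of admissible laws. For
general summands (25) is not necessary: normal summands with covariance
$I/n$ and $d_n\ge n$ violate it but satisfy (9). We do not know whether
convergence for a single non-normal admissible law already implies (28).

\end{document}
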